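# THE CRITICAL SNR FOR SPARSE APPROXIMATION BY A VOLUME ARGUMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finding the sparsity pattern of a noisy signal amounts to deciding which of many subspaces contains it. Fletcher, Rangan and Goyal showed that, for independent random subspaces, the error probability of maximum likelihood detection drops from one to zero at an explicit signal-to-noise ratio (SNR). This paper gives a short, self-contained proof. A rescaling that the detector cannot see makes the observation uniform on an ellipsoid, and each side of the threshold then follows by comparing two volumes. The same comparison yields their error bound for arbitrary subspace sets, except in a range of exponentially small SNRs. We show that an exception of this size is necessary. Their approximation and asymptotic estimation bounds follow as consequences.

*Index Terms*— maximum likelihood, random coding, sparse approximation, sphere packing, unions of subspaces

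## 1. INTRODUCTION

Let $x$ lie in one of $J$ known $K$-dimensional subspaces of $\mathbb R^N$, and let

$$y=x+d, \tag{1}$$

where $d$ is white Gaussian noise. The detection problem is to name the subspace from $y$. When the subspaces are the spans of $K$ vectors from a frame, this is sparsity pattern recovery.

The main theorem of Fletcher, Rangan and Goyal [1, Theorem 2] has two parts. Part (a) locates a sharp SNR threshold for independent random subspaces. Part (b) bounds the error probability for arbitrary subspaces in every dimension.

The only earlier proof of part (a) that we know is the outline in [1]. It starts from the beta law of the distance to one random subspace and forms the law of the minimum of $J$ such distances. The exponential asymptotics of the beta density then give an approximation theorem. Finally, detection is reduced to that theorem, and a Kullback–Leibler equation is converted into an SNR. No proof of part (b) is printed there.

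Related problems have been treated with similar or heavier tools. Beta tail estimates underlie the analysis of angle decoding for fading channels [2]. For a closely related subspace classification model, Nokleby, Rodrigues and Calderbank [3] combine Fano's inequality, the Bhattacharyya bound and random matrix estimates, and obtain upper and lower bounds that do not coincide.

The purpose of this paper is to obtain the threshold directly. Each subspace is replaced by an ellipsoid, and the critical SNR is where the total volume of the $J$ ellipsoids equals that of a ball. The argument needs one determinant, the union bound and the law of large numbers. It uses no beta law, Stirling approximation, extreme value calculation or mutual information, and the approximation theorem becomes a consequence of it.

The ingredients are classical. Comparing volumes to prove a coding theorem is due to Shannon [4], and Zheng and Tse [5] gave a packing interpretation of subspace signaling at high SNR. The two bounds in Lemma 1 are geometric analogues of the Verdú–Han converse [6] and Shannon's random coding bound [7]. That the direction of an elliptically distributed vector has a law independent of its radial profile is standard in directional statistics; see [8]. Our contribution is to use this last fact to make the packing picture exact for the present problem, at every SNR and in every dimension.

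Part (b) cannot be proved verbatim, because it is false for very small SNR. We prove the printed inequality under a proviso, and show that the proviso is sharp to within a factor of 15. All proofs are in Section 6, and Section 6.1 alone proves the main theorem.

## 2. SUBSPACE SIGNAL MODEL

We use the model of [1]. Let $1\le K<N$ and $J\ge2$. A *$(J,N,K)$-subspace set* is a family $S_1,\dots,S_J$ of $K$-dimensional subspaces of $\mathbb R^N$, deterministic or random. Write $P_j$ for the orthogonal projection onto $S_j$, and put

$$\alpha=K/N,\qquad R_J=\tfrac1N\log_2J .$$

**Definition 1** *A subspace set is* independent and uniformly generated *if the $S_j$ are the ranges of independent $N\times K$ matrices with i.i.d. standard Gaussian entries.*

We use only that such subspaces are i.i.d. and that their law is invariant under orthogonal maps.

**Assumption 1** *In (1), $x=V_\theta u$, where the columns of $V_j$ form an orthonormal basis of $S_j$. The index $\theta$ is uniform on $\{1,\dots,J\}$, $u\sim\mathcal N(0,(\gamma/\alpha)I_K)$ with $\gamma>0$, and $d\sim\mathcal N(0,I_N)$. The variables $\theta$, $u$, $d$ and the family $(V_j)$ are independent.*

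Thus $\gamma=\mathbf E\|x\|^2/\mathbf E\|d\|^2$ is the SNR. All limits are taken as $N\to\infty$ with $\alpha$, $R_J$ and $\gamma$ fixed.

## 3. SUBSPACE DETECTION BOUNDS

The maximum likelihood detector and its error probability are

$$\hat\theta=\operatorname*{argmax}_j\|P_jy\|,\qquad P_{\rm err}=\Pr(\hat\theta\ne\theta),$$

with ties going to the smallest index. Define

$$C(\gamma)=\frac12\log_2(1+\gamma)-\frac\alpha2\log_2\Big(1+\frac\gamma\alpha\Big). \tag{2}$$

The derivative of $C$ has the sign of $(1+\gamma)^{-1}-(1+\gamma/\alpha)^{-1}>0$, and $C$ runs from $0$ to $\infty$. Let $\gamma_{\rm crit}$ be the unique solution of $C(\gamma_{\rm crit})=R_J$. Let $H$ denote binary entropy in bits.

**Theorem 1** (cf. [1, Theorem 2]) *Suppose Assumption 1 holds.*

*(a) For independent and uniformly generated subspace sets,*

$$\lim_{N\to\infty}P_{\rm err}=\begin{cases}0,&\gamma>\gamma_{\rm crit};\\ 1,&\gamma<\gamma_{\rm crit}.\end{cases}$$

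*The second case holds for every sequence of subspace sets.*

*(b) For every $(J,N,K)$-subspace set,*

$$\Big(1-H\big(\tfrac{P_{\rm err}}2\big)\Big)\Big[R_J+\frac\alpha2\log_2\Big(1+\frac\gamma\alpha\Big)\Big]\le\frac{\log_2(1+\gamma)}2, \tag{3}$$

*provided that $\log_2(1+\gamma)\ge15R_J/J^2$.*

Part (a) is slightly stronger than the original, since it shows that no choice of subspaces, including those generated by a frame, keeps $P_{\rm err}$ away from one below $\gamma_{\rm crit}$.

Part (b) is stated in [1] without the proviso. As $J=2^{NR_J}$, the proviso excludes only SNRs exponentially small in $N$, so no asymptotic conclusion of [1] is affected. Only its constant can be improved.

**Proposition 1** *If $\log_2(1+\gamma)\le R_J/J^2$, then (3) fails for every $(J,N,K)$-subspace set.*

For example, (3) fails for any two lines in the plane when $\gamma=0.09$.

## 4. APPROXIMATION ERROR BOUNDS

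For $v\sim\mathcal N(0,I_N)$ independent of the subspaces, define the relative approximation error and its benchmark by

$$\rho_{\min}=\min_j\frac{\|v-P_jv\|^2}{\|v\|^2},\qquad \rho^*=\frac{1-\alpha}{1+\gamma_{\rm crit}} .$$

As computed in [1], the substitution $\rho=(1-\alpha)/(1+\gamma)$ turns the binary divergence $\alpha\log_2\frac{\alpha}{1-\rho}+(1-\alpha)\log_2\frac{1-\alpha}{\rho}$ into $2C(\gamma)$. Hence $\rho^*$ is the unique point of $(0,1-\alpha)$ at which this divergence equals $2R_J$, which is how it is defined there.

**Theorem 2** (cf. [1, Theorem 1])

*(a) Every $(J,N,K)$-subspace set satisfies $\mathbf E\rho_{\min}\ge\rho^*$.*

*(b) For independent and uniformly generated subspace sets, $\mathbf E|\rho_{\min}-\rho^*|\to0$.*

In [1] the detection threshold is deduced from the limit in part (b). Here the implication runs the other way.

## 5. ESTIMATION ERROR BOUNDS

The maximum likelihood estimate of $x$ is $\hat x=P_{\hat\theta}y$. Its normalized mean squared error is $\mathrm{MSE}=\mathbf E\|x-\hat x\|^2/N$.

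**Theorem 3** (cf. [1, Theorem 4]) *Under Assumption 1, for independent and uniformly generated subspace sets and $\gamma\ne\gamma_{\rm crit}$,*

$$\lim_{N\to\infty}\mathrm{MSE}=\alpha+(1-\alpha)\frac{\gamma+\gamma_{\rm crit}}{1+\gamma_{\rm crit}}\mathbf 1_{\{\gamma<\gamma_{\rm crit}\}} .$$

The proof bypasses the finite-$N$ integral formula of [1, Theorem 3]. We do not treat that formula or the point $\gamma=\gamma_{\rm crit}$.

## 6. PROOFS

### 6.1. Proof of Theorem 1

Let $B$ be the unit ball of $\mathbb R^N$, and normalize Lebesgue measure so that $\operatorname{vol}(B)=1$. Put

$$s=\gamma/\alpha,\qquad A_j=(I+sP_j)^{1/2},\qquad Q_j=A_jB .$$

Each ellipsoid $Q_j$ has volume $\Delta=\det A_j=(1+s)^{K/2}$. Let $W=J\Delta$ be their total volume.

Given $\theta$ and the subspaces, $y$ is centered Gaussian with covariance $A_\theta^2$. So $y=A_\theta g$, where $g$ is standard Gaussian and independent of $\theta$ and the subspaces. Take $\ell\in(0,1]$, independent of everything else, with $\Pr(\ell\le t)=t^N$. Then $\ell g/\|g\|$ is uniform on $B$, and hence

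$$z=\ell\,y/\|g\|$$

is uniform on $Q_\theta$, given $\theta$ and the subspaces. Since $z$ is a positive multiple of $y$, the detector gives the same answer on both.

The length of $z$ is $\ell r$, where

$$r^2=1+s\,\|P_\theta g\|^2/\|g\|^2 . \tag{4}$$

The ratio in (4) is distributed as $\sum_{i\le K}g_i^2/\sum_{i\le N}g_i^2$, which tends to $\alpha$ by the law of large numbers. Also $\ell\to1$ in probability. Thus, whatever the subspaces,

$$\|z\|\to\sqrt{1+\gamma}\quad\text{in probability.} \tag{5}$$

**Lemma 1** *Let $t>0$. For every subspace set,*

$$\Pr(\hat\theta=\theta,\ \|z\|\le t)\le t^N/W. \tag{6}$$

*For an independent and uniformly generated subspace set,*

$$\Pr(\hat\theta\ne\theta,\ \|z\|\ge t)\le W/t^N. \tag{7}$$

*Proof.* Fix the subspaces, and let $D_j$ be the region in which the detector outputs $j$. These regions are disjoint, so the probability in (6) is

$$\frac1J\sum_j\frac{\operatorname{vol}(Q_j\cap D_j\cap tB)}{\Delta}\le\frac{\operatorname{vol}(tB)}{W}=\frac{t^N}W .$$

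Averaging extends this to random subspaces.

For (7), note that

$$\|A_j^{-1}v\|^2=\|v\|^2-\frac s{1+s}\|P_jv\|^2 . \tag{8}$$

Hence $\|A_{\hat\theta}^{-1}z\|\le\|A_\theta^{-1}z\|\le1$, and an error places $z$ in a wrong ellipsoid. For a fixed vector $v$, let $q(v)=\Pr(v\in Q_1)$. By rotational invariance, $q(v)$ depends only on $\|v\|$. It is nonincreasing in $\|v\|$ because $Q_1$ is convex and contains $0$. So for $\|v\|\ge t$,

$$t^Nq(v)\le\int_{tB}q\le\mathbf E\operatorname{vol}(Q_1)=\Delta .$$

Given $\theta$, the $J-1$ wrong ellipsoids are independent of $z$. The union bound now gives (7). □

*Part (a).* By (2),

$$W^{1/N}=2^{R_J-C(\gamma)}\sqrt{1+\gamma}. \tag{9}$$

If $\gamma>\gamma_{\rm crit}$, fix $t$ with $W^{1/N}<t<\sqrt{1+\gamma}$. Then (5) and (7) give $P_{\rm err}\to0$. If $\gamma<\gamma_{\rm crit}$, fix $t$ with $\sqrt{1+\gamma}<t<W^{1/N}$. Then (5) and (6) give $P_{\rm err}\to1$ for any subspace sets.

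*Part (b).* Let $G=\{\hat\theta=\theta\}$ and $p=\Pr(G)=1-P_{\rm err}$. We may assume $p>0$, since otherwise the left side of (3) is zero. The standard series for binary entropy gives

$$1-H\Big(\frac{1-p}2\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{p^{2k}}{2k(2k-1)}\le p^2, \tag{10}$$

because its coefficients are positive and sum to one. The bracket in (3) equals $\frac1N\log_2W$, so it suffices to prove

$$p^2\log_2W\le\tfrac N2\log_2(1+\gamma). \tag{11}$$

By (4) and symmetry, $r\ge1$ and $\mathbf Er^2=1+\gamma$. Neither $G$ nor $r$ depends on $\ell$. Taking $t=1$ in (6) and integrating out $\ell$ therefore gives $p\,\mathbf E[r^{-N}\mid G]\le1/W$. Applying Jensen's inequality in the first and last steps,

$$\tfrac N2\log_2(1+\gamma)\ \ge\ \mathbf E\log_2r^N\ \ge\ p\,\mathbf E[\log_2r^N\mid G]\ \ge\ p\log_2(pW). \tag{12}$$

This bound holds for every $\gamma>0$.

If $pW\ge e$, then $\log_2(pW)\ge p\log_2W$, because $(\log_2a)/a$ decreases for $a\ge e$. So (12) gives (11). If $pW<e$, then, because $(\log_2a)/a^2$ decreases for $a\ge2$ and $W\ge J\ge2$,

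$$p^2\log_2W\le e^2\,\frac{\log_2W}{W^2}\le e^2\,\frac{NR_J}{J^2}.$$

As $2e^2<15$, the proviso gives (11). □

### 6.2. Proof of Proposition 1

By (8), $Q_1\cap D_j\subseteq Q_j$ for every $j$. Hence, for any fixed subspaces,

$$p=\frac1W\sum_j\operatorname{vol}(Q_j\cap D_j)\ge\frac{\operatorname{vol}(Q_1)}W=\frac1J,$$

and the bound survives averaging. The first term of the series in (10) exceeds $p^2/2$. So the left side of (3) exceeds $R_J/(2J^2)$, while by hypothesis the right side is at most $R_J/(2J^2)$. □

### 6.3. Proof of Theorem 2

*Part (a).* Form the ellipsoids with $\gamma=\gamma_{\rm crit}$, and let

$$\psi(\rho)=\Big(\frac{1+s}{1+s\rho}\Big)^{N/2}.$$

This function is convex and strictly decreasing. By (8), the union of the ellipsoids extends to radius $\psi(\rho_{\min})^{1/N}$ in the direction of $v$. Jensen's inequality, polar coordinates and (9) give

$$\psi(\mathbf E\rho_{\min})\le\mathbf E\psi(\rho_{\min})=\mathbf E\operatorname{vol}\Big(\bigcup_jQ_j\Big)\le W=(1+\gamma_{\rm crit})^{N/2}=\psi(\rho^*).$$

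Hence $\mathbf E\rho_{\min}\ge\rho^*$.

*Part (b).* In the detection problem, let

$$\rho'=\min_{j\ne\theta}\|y-P_jy\|^2/\|y\|^2 .$$

By independence and rotational invariance, the law of $\rho'$ given $(\theta,x,y)$ is that of $\rho_{\min}$ for $J-1$ subspaces. This law does not depend on $\gamma$, and it stochastically dominates the law of $\rho_{\min}$ for $J$ subspaces.

When the detector errs, $\rho'$ is at most

$$\frac{\|y-P_\theta y\|^2}{\|y\|^2}=\frac{\|g-P_\theta g\|^2}{r^2\|g\|^2},$$

which tends in probability to $(1-\alpha)/(1+\gamma)$. By Theorem 1(a), it errs with probability tending to one whenever $\gamma<\gamma_{\rm crit}$. Taking $\gamma$ close to $\gamma_{\rm crit}$ shows that $\Pr(\rho>\rho^*+\epsilon)\to0$ for every $\epsilon>0$, both for $\rho=\rho'$ and for $\rho=\rho_{\min}$. Both variables lie in $[0,1]$ and, by part (a), have mean at least $\rho^*$. So for both,

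$$\mathbf E|\rho-\rho^*|\le2\,\mathbf E(\rho-\rho^*)_+\to0. \tag{13}$$

□

### 6.4. Proof of Theorem 3

Any orthogonal projection of $y$ has normalized squared error at most $(\|x\|+\|y\|)^2/N$, whose second moment is bounded in $N$. By Cauchy–Schwarz, changing the chosen subspace on an event of vanishing probability changes the MSE by $o(1)$.

If $\gamma>\gamma_{\rm crit}$, Theorem 1(a) lets us replace $\hat x$ by $P_\theta y=x+P_\theta d$, whose MSE is $\alpha$.

If $\gamma<\gamma_{\rm crit}$, it lets us replace $\hat x$ by the projection $x'$ of $y$ onto the best wrong subspace. Condition on $(\theta,x,y)$. The joint law of the wrong subspaces is invariant under the orthogonal map that fixes $y$ and negates $y^\perp$, so the conditional mean of $x'$ is a multiple of $y$. Since

$$\langle x',y\rangle=\|x'\|^2=(1-\rho')\|y\|^2,$$

the conditional means of $x'$ and $\|x'\|^2$ are $my$ and $m\|y\|^2$, where $m=1-\mathbf E\rho'$. Now $\mathbf E\|x\|^2=\mathbf E\langle x,y\rangle=N\gamma$ and $\mathbf E\|y\|^2=N(1+\gamma)$. By (13),

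$$\frac{\mathbf E\|x-x'\|^2}N=\gamma-2m\gamma+m(1+\gamma)\to1+(\gamma-1)\rho^*=\alpha+(1-\alpha)\frac{\gamma+\gamma_{\rm crit}}{1+\gamma_{\rm crit}} .$$

□
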